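# A Short Proof of the Uniform Approximation Capability of Sum-of-Product Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Wu and Nan proved that sum-of-product neural networks (**SOPNN**) with a continuous activation function are dense in $C(\mathbb K)$ for every compact $\mathbb K\subset\mathbb R^N$ exactly when the activation function is not a polynomial. We give a short proof that assumes neither the corresponding theorem for feedforward networks nor the Weierstrass theorem. The usual smoothing of the activation function, and the limit arguments that come with it, are replaced by one interpolation identity for an antiderivative. The same identity settles the case of sigma-pi-sigma neural networks (**SPSNN**).

## 1 Introduction

A basic question about a network architecture is which activation functions allow it to approximate all continuous functions. For feedforward neural networks (**FNN**) this question is studied in [2,3,4,5,6,11,13]. For **SOPNN** and **SPSNN**, which come from [8] and [7], it was answered by Long, Wu and Nan [9].

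An **SOPNN** with activation function $g\in C(\mathbb R)$ and input $x=(x_1,\dots,x_N)$ computes

$$\sum_{m=1}^{M}\prod_{n=1}^{N}\sum_{k=1}^{K_n}c_{mnk}\,g(a_{nk}x_n+\theta_{nk}),\tag{1}$$

where $M,K_n\in\mathbb N$ and the other parameters are real. The main theorem of [9] says that these functions are dense precisely when $g$ is not a polynomial. Its proof quotes the Weierstrass theorem and the **FNN** theorem of Leshno, Lin, Pinkus and Schocken [6]. The latter contains the difficulty, since for $N=1$ it is the statement to be proved. Recent work on separable architectures [1] also takes univariate density as its starting point. A real simplification must therefore simplify the univariate theorem.

The simplest earlier proof of that theorem known to us is the argument of [6] as streamlined by Pinkus [13], who traces the result to Schwartz [15]. See [4] for a variant and [12] for a textbook treatment; the 2026 survey [10] still refers to [13] for the proof. One convolves $g$ with a smooth kernel, and then differentiates with respect to the weight to produce monomials. The algebraic proof in [2] is much longer, and the elementary proof in [11] requires $g$ to be analytic.

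We keep the differentiation in the weight from [6], and we use annihilating measures as Cybenko does [3]. Our contribution is the proof of Lemma 1, which we have not seen elsewhere. It rests on the observation that an antiderivative of $g$, integrated against an annihilating measure, is a polynomial in the threshold.

Section 2 proves the theorem for **SOPNN** and compares the proof with the earlier ones. Section 3 treats **SPSNN**, and Section 4 concludes.

## 2 Approximation Capability of SOPNN

Throughout, $\mathbb K\subset\mathbb R^N$ is compact, $C(\mathbb K)$ has the uniform norm, and a *measure* is a finite signed Borel measure on $\mathbb K$. Besides calculus and basic integration theory, we use only the following form of the Hahn–Banach and Riesz theorems [14, Theorems 5.19 and 6.19].

**(D)** *A function $f\in C(\mathbb K)$ lies in the closure of a linear subspace $S$ if and only if $\int f\,d\mu=0$ for every measure $\mu$ that annihilates $S$.*

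**Lemma 1.** *Let $g\in C(\mathbb R)$ and $u\in C(\mathbb K)$, and let $\mu$ be a measure with*

$$\int g(au+\theta)\,d\mu=0\qquad\text{for all }a,\theta\in\mathbb R.$$

*If $\int u^r d\mu\ne0$ for an integer $r\ge0$, then $g$ is a polynomial of degree less than $r$. (For $r=0$ this means $g=0$.)*

*Proof.* Integrate $g$ repeatedly to get $G\in C^r(\mathbb R)$ with $G^{(r)}=g$, and put $H(a,\theta)=\int G(au+\theta)\,d\mu$. Since $u$ is bounded, we may differentiate under the integral sign:

$$\partial_\theta^rH(a,\theta)=0,\qquad \partial_a^rH(0,\theta)=g(\theta)\int u^r d\mu.\tag{2}$$

By the first equation, $H(a,\cdot)$ is a polynomial of degree less than $r$. Hence, with $\ell_1,\dots,\ell_r$ the Lagrange basis polynomials for the nodes $1,\dots,r$,

$$H(a,\theta)=\sum_{j=1}^rH(a,j)\,\ell_j(\theta).\tag{3}$$

Apply $\partial_a^r$ to (3) at $a=0$ and divide by $\int u^r d\mu$. By (2), the result is $g(\theta)=\sum_{j=1}^rg(j)\,\ell_j(\theta)$. □

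The next lemma is classical, being the dual form of the Weierstrass theorem. We include a proof, by Weierstrass's Gaussian kernel [16], so that neither lemma of [9] is assumed.

**Lemma 2.** *A measure $\mu$ that annihilates all polynomials is zero.*

*Proof.* For $y\in\mathbb R^N$ and $s>0$, the exponential series for $e^{-\pi|x-y|^2/s^2}$ converges uniformly for $x\in\mathbb K$, so $\int e^{-\pi|x-y|^2/s^2}d\mu(x)=0$. Multiply by $f(y)$, where $f$ is any bounded continuous function on $\mathbb R^N$, and integrate in $y$. Fubini's theorem and the substitution $y=x+sz$ give

$$\int_{\mathbb K}\int_{\mathbb R^N}f(x+sz)\,e^{-\pi|z|^2}\,dz\,d\mu(x)=0.$$

As $s\to0$, dominated convergence yields $\int f\,d\mu=0$. Thus $\mu=0$. □

**Theorem 1.** ([9]) *Let $g\in C(\mathbb R)$. The functions (1) are dense in $C(\mathbb K)$ for every compact $\mathbb K\subset\mathbb R^N$ if and only if $g$ is not a polynomial.*

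*Proof. Sufficiency.* The family (1) contains every linear combination of products $\prod_n g(a_nx_n+\theta_n)$: for $M$ products, take $K_n=M$ and $c_{mnk}=0$ for $k\ne m$. By (D), it is enough to show that $\mu=0$ whenever

$$\int\prod_{n=1}^Ng(a_nx_n+\theta_n)\,d\mu=0\qquad\text{for all }a_n,\theta_n\in\mathbb R.\tag{4}$$

Apply Lemma 1 with $u=x_1$, absorbing the other $N-1$ factors into the measure. Since $g$ is not a polynomial, (4) remains true when its first factor is replaced by any power $x_1^{r_1}$, $r_1\ge0$. Doing the same with $x_2,\dots,x_N$ in turn gives $\int x_1^{r_1}\cdots x_N^{r_N}d\mu=0$ for all exponents. By Lemma 2, $\mu=0$.

*Necessity.* If $g$ is a polynomial of degree at most $l$, the functions (1) are polynomials of degree at most $l$ in each variable. Such polynomials form a finite-dimensional, hence closed and proper, subspace of $C([0,1]^N)$. □

The proof is now complete, and it does not depend on the two remarks below.

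*Remark 1.* Even without the Baire category argument of [6], the smoothing proof needs four steps to reach the monomial $t^r$:

1. Construct smooth kernels $\varphi$ and show that $g*\varphi$ is smooth.
2. Pass from $g$ to $g*\varphi$, by Riemann sums or, in dual form, by Fubini's theorem.
3. Differentiate $r$ times in the weight at $0$.
4. Show that $(g*\varphi)^{(r)}\not\equiv0$ for some $\varphi$, by letting the kernels concentrate at $0$ and using the closedness of the polynomials of degree less than $r$.

Lemma 1 keeps only step 3. The antiderivative $G$ already has the $r$ derivatives required, and differentiating it returns $g$ itself, so there is no smoothing to undo. The cost is the one line (3). The inductive error estimates for products in [9] are also gone, because the other factors are absorbed into the measure.

*Remark 2.* The saving does not depend on duality. Let $g$ be nonpolynomial and $r\ge1$. Choose $\theta$ with $\delta=g(\theta)-\sum_j\ell_j(\theta)g(j)\ne0$, and put

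$$F(t)=G(t+\theta)-\sum_{j=1}^r\ell_j(\theta)\,G(t+j).$$

Taylor's formula gives

$$G(t+c)=p_t(c)+\int_0^c\frac{(c-s)^{r-1}}{(r-1)!}\,g(t+s)\,ds,$$

where $p_t$ is a polynomial of degree less than $r$. The terms $p_t$ cancel in $F$, as in Peano's kernel theorem. So on compact intervals each $F(at)$ is a uniform limit of Riemann sums $\sum_i c_i\,g(at+s_i)$. Since $F\in C^r(\mathbb R)$ and $F^{(r)}(0)=\delta$,

$$\frac1{\delta h^r}\sum_{i=0}^r(-1)^{r-i}\binom ri F(iht)\longrightarrow t^r\qquad(h\to0)$$

uniformly on compact intervals. Constants come from zero weights. Multiplying these approximants shows, by calculus alone, that the closure of (1) contains every monomial in $x_1,\dots,x_N$.

## 3 Approximation Capability of SPSNN

An **SPSNN** with activation function $g$ computes

$$\sum_{m=1}^{M}\prod_{j=1}^{J_m}\sum_{n=1}^{N}\sum_{k=1}^{K_n}c_{mjnk}\,g(a_{jnk}x_n+\theta_{jnk}),\tag{5}$$

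where $M,J_m,K_n\in\mathbb N$ and the other parameters are real. The proof in [9] treats polynomial and nonpolynomial $g$ separately. Lemma 1 covers both at once.

**Theorem 2.** ([9]) *Let $g\in C(\mathbb R)$. The functions (5) are dense in $C(\mathbb K)$ for every compact $\mathbb K\subset\mathbb R^N$ if and only if $g$ is not constant.*

*Proof. Sufficiency.* Every linear combination of finite products of functions $g(ax_n+\theta)$ has the form (5): let $k$ enumerate all the pairs $(a,\theta)$ that occur, and use the coefficients to select the factors. So (5) is the algebra generated by these functions, and its closure $A$ is also an algebra.

Since $g$ is not constant, Lemma 1 with $u=x_n$ and $r=0,1$ shows that a measure annihilating $A$ also annihilates $1,x_1,\dots,x_N$. By (D) these functions lie in $A$, and hence so do all polynomials. Lemma 2 and (D) give $A=C(\mathbb K)$.

*Necessity.* A constant $g$ produces only constants, which are not dense in $C([0,1]^N)$. □

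*Remark 3.* Using the algebra structure in this way goes back to Hornik, Stinchcombe and White [5], who applied the Stone–Weierstrass theorem to sigma-pi networks.

## 4 Conclusion

Both theorems of [9] follow from the interpolation identity (3), duality, and the fact that a compactly supported measure is determined by its moments. They are obtained at full strength, for every continuous activation function, in every dimension and on every compact set. The case $N=1$ of Theorem 1 also gives a proof of the univariate **FNN** theorem for continuous activation functions in which the activation function is never mollified.
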